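# Algebras of Generalized Locally Toeplitz Operators with Measurable Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiran Kumar and Sarathkumar introduced Generalized Locally Toeplitz (GLT) operators and identified them, modulo zero distributed operators, with the Banach space $L^2([0,1]\times[-\pi,\pi])$. Their class is closed under neither products nor adjoints, and they asked for a construction without these defects. We give one on the same Hilbert space and with the same projections.

We lift their isomorphism to a faithful $*$-homomorphism from all measurable functions to normal operators, with sums and products understood as closures. For every integrable complex symbol, the finite sections of the lift form a GLT sequence whose eigenvalues are distributed as the symbol. For arbitrary measurable symbols, the same holds for sections formed from the graph of the operator. On rearrangement invariant symbol spaces, integrability is necessary for any positive linear construction. We also build a $*$-algebra of infinite matrices, with ordinary finite sections, which extends the isometric identification to $L^p$ for every $0\le p\le\infty$. As an application, we recover the symbol of any scalar one-level GLT sequence, as a limit in measure, by an explicit formula.

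**Key words.** GLT operator; finite sections; eigenvalue distribution; Haar basis.

## 1. Introduction

Discretizing a linear differential equation on finer and finer meshes produces matrices $A_n$ of growing size. Their asymptotic spectral distribution influences the convergence of iterative solvers and shows how well the discretization reproduces the differential operator. The theory of GLT sequences describes this distribution by a function $\kappa(x,\theta)$, called the symbol. The theory is practical because sums, products and adjoints of sequences correspond to sums, products and conjugates of symbols.

The subject originates with Tilli [13] and Serra-Capizzano [11], and [6] is the standard reference. Barbarino [2] proved that GLT sequences, modulo zero distributed ones, form an algebra isometrically isomorphic to the measurable functions. Kiran Kumar, Rajan and Sarath Kumar [8] obtained the $L^p$ versions for $1\le p\le\infty$. Barbarino [3] also showed that each GLT sequence is equivalent to a sequence of normal matrices whose eigenvalues follow the symbol. In all these results, the matrices of different sizes may be chosen independently of each other.

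Kiran Kumar and Sarathkumar [9] require instead that the matrices be the finite sections of one operator. Their main result [9, Theorem 4.13] is an isometric isomorphism of Banach spaces between GLT operators, modulo zero distributed operators, and $L^2$. Products and adjoints are lost in their construction, and their concluding section poses the problem of restoring them.

We solve this problem for scalar one-level symbols, and strengthen their theorem as follows.

- Every class of GLT operators contains a normal operator $\operatorname{Op}(\kappa)$. These representatives obey the symbol calculus exactly, after taking closures, and are defined for all measurable $\kappa$. Their sections have eigenvalue distribution $\kappa$ with no Hermitian assumption. Ordinary sections are used for $\kappa\in L^1$ and graph sections in general (Theorem 4.2).
- The bounded GLT operators whose adjoints are also GLT operators form a $C^*$-algebra, which is a split extension of $L^\infty$ (Theorem 4.4).
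- One $*$-algebra of infinite matrices realizes every measurable symbol by ordinary sections. It yields the isometric isomorphism for all $0\le p\le\infty$ (Theorem 4.6).
- On rearrangement invariant symbol spaces, positive linear constructions exist exactly inside $L^1$. The $*$-representations on a common invariant domain containing the basis exist exactly for algebras inside $\bigcap_{p<\infty}L^p$ (Theorem 4.7).

Several ideas come from earlier work. Morrison [10] studied finite sections of multiplication operators in the Walsh basis, where the eigenvalues are local averages; see also [12]. Blockwise Fourier transforms underlie the normal form of [3]. Controlling commutators with the projections in rank or in Hilbert–Schmidt norm goes back to Arveson [1] and Bédos [4]. The new ingredient is a single basis in which spans of initial segments are nearly spaces of step functions, while multiplication by $e^{\mathrm i\theta}$ is nearly the shift.

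Section 2 contains the preliminaries, and Section 3 constructs the basis. The main results are proved in Section 4. In Section 5 we apply them to the computation of symbols.

## 2. Preliminaries

Let $\Omega=(0,1]\times(-\pi,\pi]$, with the probability measure $dx\,d\theta/2\pi$. Unless stated otherwise, integrals, measures $|C|$ of subsets of $\Omega$, and the spaces $L^p$ refer to this measure. The space of all measurable functions is $L^0$. We write
$$\langle f\rangle_C=\frac1{|C|}\int_Cf,$$
and $\|\cdot\|_{S_p}$ denotes the Schatten $p$-(quasi)norm.

**Definition 2.1.** For matrices $A_n$ of order $n$, we write $\{A_n\}\sim_\lambda\kappa$ if
$$\frac1n\sum_{i=1}^nF(\lambda_i(A_n))\to\int F(\kappa)\qquad\text{for all }F\in C_c(\mathbb C).$$
We write $\{A_n\}\sim_\sigma\kappa$ if the same holds for the singular values and $|\kappa|$.

Order the singular values decreasingly, put $\sigma_{n+1}=0$, and let
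$$\rho(\{A_n\})=\limsup_n\min_{0\le i\le n}\Big(\frac in+\sigma_{i+1}(A_n)\Big),\qquad 
\|\kappa\|_0=\inf_{t\ge0}\big(t+|\{|\kappa|>t\}|\big).$$
The first quantity defines the pseudometric of approximating classes of sequences. The second defines a complete metric for convergence in measure. By Chebyshev's inequality,
$$\rho(\{A_n\})\le t+t^{-p}\limsup_n\tfrac1n\|A_n\|_{S_p}^p\qquad(t>0,\ 0<p<\infty).\tag{2.1}$$
We use GLT sequences through the following known properties.

**Theorem 2.2** ([6, Chapter 8]; for (G5), [2, Theorem 2.2]).

- **(G1)** If $\{A_n\}\sim_{GLT}\kappa$, then $\kappa$ is unique a.e. and $\{A_n\}\sim_\sigma\kappa$. If the $A_n$ are also Hermitian, then $\{A_n\}\sim_\lambda\kappa$, and $\{F(A_n)\}\sim_{GLT}F(\kappa)$ for every continuous $F$.
- **(G2)** The identity matrices have symbol $1$. A sequence has symbol $0$ if and only if it is zero distributed, that is, $\{A_n\}\sim_\sigma0$. This holds whenever $\operatorname{rank}A_n=o(n)$.
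- **(G3)** GLT sequences form a $*$-algebra and the symbol is a $*$-homomorphism. If $\{A_n\}\sim_{GLT}\kappa$ and $\kappa\ne0$ a.e., the Moore–Penrose inverses satisfy $\{A_n^\dagger\}\sim_{GLT}1/\kappa$.
- **(G4)** If $\{A_n^{(i)}\}_n\sim_{GLT}\kappa_i$, $\rho(\{A_n-A_n^{(i)}\}_n)\to0$ and $\kappa_i\to\kappa$ in measure, then $\{A_n\}\sim_{GLT}\kappa$.
- **(G5)** If $\{A_n\}\sim_\sigma\kappa$, then $\rho(\{A_n\})=\|\kappa\|_0$.

We also note that
$$\{A_n\}\sim_\sigma\kappa\ \Longrightarrow\ \liminf_n n^{-1/p}\|A_n\|_{S_p}\ge\|\kappa\|_p\qquad(0<p\le\infty).\tag{2.2}$$
For finite $p$, use test functions with $0\le F(t)\le|t|^p$. The case $p=\infty$ follows by letting $p\to\infty$.

We now recall the setting of [9], correcting evident misprints. Let $\mathbb I=(0,1]\cap\mathbb Q$ and $\mathbb I_m=\{1/m,\dots,m/m\}$. The space $\mathcal H^2=\bigoplus_{l\in\mathbb I}H^2$ has the orthonormal basis $e_{lr}$, $l\in\mathbb I$, $r\ge0$. Let $\mathcal D$ be the linear span of this basis. Throughout,
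$$m=\lfloor\sqrt n\rfloor,\qquad N=\lfloor n/m\rfloor,\qquad B_n=\{e_{lr}:l\in\mathbb I_m,\ r<N\},$$
and $P_n$ is the projection onto the span of $B_n$.

If the domain of $T$ contains $\mathcal D$, its *section* $T_n$ is the matrix of $P_nTP_n$ in the lexicographically ordered basis $B_n$, padded with zeros to order $n$. Put
$$Q(T)=\inf\Big\{\limsup_n\Big(\frac1n\sum_{e\in B_n\setminus F_n}\|Te\|^2\Big)^{1/2}:\ F_n\subset B_n,\ \#F_n=o(n)\Big\}.$$
This is a seminorm, possibly infinite. For bounded $T$,
$$Q(T)=\limsup_n n^{-1/2}\|TP_n\|_{S_2}\le\|T\|.\tag{2.3}$$

For Riemann integrable $a$ and $f\in L^\infty[-\pi,\pi]$, the operator $T_{af}$ acts on the $l$-th copy of $H^2$ as $a(l)$ times the Toeplitz operator of $f$. Special cases are
$$T_{jk}e_{lr}=e^{2\pi\mathrm ijl}e_{l,r+k}\qquad(j,k\in\mathbb Z),$$
where $e_{lr}=0$ for $r<0$.

For a trigonometric polynomial $\xi=\sum c_{jk}e^{2\pi\mathrm ijx}e^{\mathrm ik\theta}$, let $T_\xi=\sum c_{jk}T_{jk}$. Let $E$ be the space of these operators. By [3, Section 3.1], $\{(T_\xi)_n\}\sim_{GLT}\xi$.

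**Definition 2.3** ([9]). An operator $Z$ is *zero distributed* if $Q(Z)=0$. An operator $T$ is a *GLT operator* if $Q(T-T_{\xi_i})\to0$ for some trigonometric polynomials $\xi_i$. The space of GLT operators modulo zero distributed ones is denoted by $\mathcal G$.

The next lemma is contained in [9]. We include its short proof.

**Lemma 2.4.** *In Definition 2.3, the $\xi_i$ converge in $L^2$ to a function $\kappa$, the symbol of $T$. It depends only on $T$, and does so linearly. Moreover, $Q(T)=\|\kappa\|_2$ and $\{T_n\}\sim_{GLT}\kappa$.*

*Proof.* If $r$ exceeds the degree of $\xi$, then $\|T_\xi e_{lr}\|^2=\frac1{2\pi}\int_{-\pi}^\pi|\xi(l,\theta)|^2d\theta$. Riemann sums give $Q(T_\xi)=\|\xi\|_2$. Since $Q$ is a seminorm, all assertions except the last follow.

Deleting $o(n)$ columns is a perturbation of rank $o(n)$. Hence (2.1) gives
$$\rho(\{T_n-(T_{\xi_i})_n\})\le t+t^{-2}Q(T-T_{\xi_i})^2\qquad(t>0),$$
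and (G4) applies. ∎

**Remark 2.5.** The isomorphism theorem of [9] adds that every $\kappa\in L^2$ occurs as a symbol. We obtain this directly, without the assertion [9, Theorem 3.7] that the operators with $Q<\infty$ form a Hilbert space modulo those with $Q=0$.

In fact the parallelogram law fails in that larger space. Let $T$ be the projection onto the $e_{lr}$ with $k!\le r<(k+1)!$ for some even $k$, and let $T'=I-T$. Then $Q(T)=Q(T')=Q(T\pm T')=1$.

## 3. A Haar–Fourier model of $\mathcal H^2$

### 3.1. Intervals attached to the rationals

Let $l\in\mathbb I$ have denominator $v$ in lowest terms. Divide $(0,1]$ into $\lfloor\sqrt v\rfloor$ equal intervals, open on the left and closed on the right. Let $J_l$ be the one containing $l$, and let $|J_l|$ be its length. In particular $J_1=(0,1]$.

These intervals are mostly short, and they cover $(0,1]$ evenly.

**Lemma 3.1.** *As $m\to\infty$,*
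$$\frac1m\sum_{l\in\mathbb I_m}|J_l|\to0,\qquad 
\beta_m:=\frac1m\sum_{l\in\mathbb I_m}\frac{\mathbf 1_{J_l}}{|J_l|}\to1\quad\text{uniformly on }(0,1].$$

*Proof.* For each $\delta>0$, only finitely many $l$ have $|J_l|>\delta$. This gives the first limit.

Let $\mu$ be the Möbius function and $\tau$ the divisor function. The number of $l\in\mathbb I$ with denominator $v$ is $c_v=\sum_{d\mid v}\mu(d)v/d$, and $\sum_{v\mid m}c_v=m$.

An interval $J\subset(0,1]$ contains $|J|v/d$ integer multiples of $d/v$, with an error of at most $1$. By Möbius inversion, it contains $c_v|J|$ fractions with denominator $v$, with an error of at most $\tau(v)$.

Fix $x$. For each $v\mid m$, apply this count to the interval containing $x$ in the partition associated with $v$. Dividing by its length and summing over $v$, we obtain
$$|\beta_m(x)-1|\le\frac1m\sum_{v\mid m}\sqrt v\,\tau(v)\le\frac{\tau(m)^2}{\sqrt m}.$$
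This tends to $0$, since $\tau(m)=O(m^\varepsilon)$ for every $\varepsilon>0$. ∎

### 3.2. The basis

Put $\Omega_l=J_l\times(-\pi,\pi]$, and let $\widetilde\Omega$ be the disjoint union of the $\Omega_l$. Thus $L^2(\widetilde\Omega)=\bigoplus_lL^2(\Omega_l)$. A function on $\Omega$ defines one on $\widetilde\Omega$ by restriction to each $\Omega_l$.

For $g\ge0$, cutting $J_l$ into $2^g$ equal intervals divides $\Omega_l$ into *strips* $S_{l,g,b}$, $0\le b<2^g$. Now cut $(-\pi,\pi]$ into $2^g$ equal intervals with left endpoints
$$\theta_{g,s}=-\pi+2\pi s2^{-g},\qquad 0\le s<2^g.$$
This divides each strip into *cells* $C_{l,g,b,s}$ of *generation* $g$. Cells with different $l$ are regarded as distinct.

Each cell $C=C_{l,g,b,s}$ carries three orthonormal Haar functions $h^\epsilon_{l,g,b,s}$, $\epsilon=0,1,2$. They vanish outside $C$, have mean zero, and equal $\pm|C|^{-1/2}$ on each quarter of $C$. We also count the constant $|\Omega_l|^{-1/2}$ as a Haar function, with cell $\Omega_l$. Together these functions form an orthonormal basis of $L^2(\Omega_l)$. A Haar function $h$ with cell $C_h$ satisfies $|h|^2=\mathbf 1_{C_h}/|C_h|$.

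Every integer $r\ge1$ has a unique representation
$$r=4^g+(3b+\epsilon)2^g+t,\qquad g\ge0,\quad 0\le b,t<2^g,\quad\epsilon\in\{0,1,2\}.$$
Define
$$\varphi_{l0}=|\Omega_l|^{-1/2},\qquad
\varphi_{lr}=2^{-g/2}\sum_{s=0}^{2^g-1}e^{\mathrm it\theta_{g,s}}\,h^\epsilon_{l,g,b,s}.\tag{3.1}$$

We call the $2^g$ consecutive indices with fixed $(l,g,b,\epsilon)$ a *block*. The index $(l,0)$ is a block by itself. On each block, (3.1) is a unitary discrete Fourier transform. Hence
$$W:\mathcal H^2\to L^2(\widetilde\Omega),\qquad We_{lr}=\varphi_{lr},$$
is unitary. The terms in (3.1) have disjoint supports, so
$$|\varphi_{lr}|^2=\mathbf 1_S/|S|\quad\text{for a strip }S\subset\Omega_l.\tag{3.2}$$

Given $n$, define integers $\gamma$, $b_n$ and $N'$ by
$$4^\gamma\le N<4^{\gamma+1},\qquad b_n=\Big\lfloor\frac{N-4^\gamma}{3\cdot2^\gamma}\Big\rfloor,\qquad N'=4^\gamma+3b_n2^\gamma.$$
Then $0\le b_n<2^\gamma$ and $0\le N-N'<3\cdot2^\gamma\le3\sqrt N$. For each $l\in\mathbb I_m$, the span of $\{\varphi_{lr}:r<N'\}$ has two further orthonormal bases:

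1. The constant, the Haar functions of generations below $\gamma$, and those of generation $\gamma$ in the strips $S_{l,\gamma,b}$ with $b<b_n$.
2. The normalized indicators of the cells of a partition of $\Omega_l$. This partition uses generation $\gamma+1$ in the strips with $b<b_n$, and generation $\gamma$ in the other strips.

Indeed, both systems have $N'$ elements, and the functions in the first are constant on the cells of the partition. The remaining functions $\varphi_{lr}$, $N'\le r<N$, are supported in the single strip $S_{l,\gamma,b_n}$.

Let $\mathcal C_n$ be the family of all cells of these partitions, for $l\in\mathbb I_m$. Let $\mathcal C_n'$ list, with repetitions, the cells $C_h$ of the Haar functions in item 1. Each family has $mN'=n-o(n)$ members.

### 3.3. Averages over cells

Extend each $\varphi_{lr}$ by zero to $\Omega$, and put
$$K_n=\frac1n\sum_{l\in\mathbb I_m}\sum_{r<N}|\varphi_{lr}|^2,\qquad 
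K_n'=\frac1n\sum_{l\in\mathbb I_m}\sum_{r<N'}|\varphi_{lr}|^2.$$
In a finite-dimensional function space, the sum of the squared moduli of an orthonormal basis does not depend on the basis. Therefore
$$K_n'=\frac1n\sum_{C\in\mathcal C_n}\frac{\mathbf 1_C}{|C|}=\frac1n\sum_{C\in\mathcal C_n'}\frac{\mathbf 1_C}{|C|}.\tag{3.3}$$

**Lemma 3.2.** *For large $n$ we have $\frac15\le K_n'\le K_n\le5$. For every $f\in L^1$, both $\int fK_n$ and $\int fK_n'$ tend to $\int f$.*

*Proof.* The functions $\varphi_{lr}$ with $r<4^g$ span the step functions of generation $g$. Thus $\sum_{r<4^g}|\varphi_{lr}|^2=4^g/|J_l|$ on $\Omega_l$, and
$$\frac{m4^\gamma}n\,\beta_m\le K_n'\le K_n\le\frac{m4^{\gamma+1}}n\,\beta_m.$$
The bounds follow from Lemma 3.1, because $N/4<4^\gamma\le N$ and $mN/n\to1$.

By these bounds and density, it suffices to prove the limits for Lipschitz $f$. In that case (3.2) gives
$$\int f|\varphi_{lr}|^2=\frac1{2\pi}\int_{-\pi}^\pi f(l,\theta)\,d\theta+O(|J_l|).$$
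Averaging over $B_n$ produces a Riemann sum for $\int f$, and the error tends to zero by Lemma 3.1. Finally, $\|K_n-K_n'\|_1=m(N-N')/n\to0$. ∎

A measurable function need not have averages, so we also use weighted ones. For $\kappa\in L^0$, put
$$\omega=\frac1{1+|\kappa|^2},\qquad[\kappa]_C=\frac{\langle\kappa\omega\rangle_C}{\langle\omega\rangle_C}.\tag{3.4}$$

**Lemma 3.3.** *Let the sums below run either over $\mathcal C_n$ or over $\mathcal C_n'$.*

1. *If $f\in L^p$ with $1\le p<\infty$, then $\frac1n\sum_C\big\langle|f-\langle f\rangle_C|^p\big\rangle_C\to0$.*
2. *Let $z_C=\langle\kappa\rangle_C$ with $\kappa\in L^1$, or let $z_C=[\kappa]_C$ with $\kappa\in L^0$. Then $\frac1n\sum_CF(z_C)\to\int F(\kappa)$ for every $F\in C_c(\mathbb C)$.*

*Proof.* On the disjoint union of the listed cells, let $\nu_n$ distribute mass $1/n$ uniformly over each cell. Its total mass is at most $1$, and $\int f\,d\nu_n=\int fK_n'$ by (3.3). Let $\mathbb E_n$ denote averaging on each cell.

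(1) The map $\mathbb E_n$ is a contraction on $L^p(\nu_n)$. Thus, for large $n$,
$$\|f-\mathbb E_nf\|_{L^p(\nu_n)}\le2\cdot5^{1/p}\|f\|_p.$$
We may therefore assume that $f$ is Lipschitz. For fixed $g$, its oscillation on cells of generation at least $g$ is $O(2^{-g})$. At most $m4^g=o(n)$ listed cells have smaller generation. Let $n\to\infty$ and then $g\to\infty$.

(2) Let $z$ equal $z_C$ on $C$. We claim that $\nu_n(|z-\kappa|>\varepsilon)\to0$ for every $\varepsilon>0$. For ordinary averages, this follows from (1).

For weighted averages, (1) shows that $\mathbb E_n(\kappa\omega)-\kappa\omega$ and $\mathbb E_n\omega-\omega$ tend to zero in $\nu_n$-measure. The map $(u,w)\mapsto u/w$ is uniformly continuous on $\{|u|\le1,\ w\ge\delta/2\}$. Hence
$$\limsup_n\nu_n(|z-\kappa|>\varepsilon)\le\limsup_n\nu_n(\omega<\delta)\le5\,|\{\omega<\delta\}|.$$
Letting $\delta\to0$ proves the claim.

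Since $F$ is bounded and uniformly continuous, $\int F(z)\,d\nu_n-\int F(\kappa)K_n'\to0$. Now apply Lemma 3.2. ∎

## 4. Algebras of GLT operators

### 4.1. An exact symbol calculus

**Definition 4.1.** For $\kappa\in L^0$, let $M_\kappa$ be multiplication by $\kappa$ on $L^2(\widetilde\Omega)$, with maximal domain, and put
$$\operatorname{Op}(\kappa)=W^*M_\kappa W.$$
For $\kappa\in L^1$, its section is
$$\operatorname{Op}_n(\kappa)=\bigoplus_{l\in\mathbb I_m}\Big[\int_{\Omega_l}\kappa\,\varphi_{lr'}\overline{\varphi_{lr}}\Big]_{r,r'=0}^{N-1}\ \oplus\ O_{n-mN}.$$
The *graph section* of a closed densely defined operator $T$ is
$$T_{[n]}=(TG)_n\,(G_n)^\dagger,\qquad G=(I+T^*T)^{-1}.$$

The functions $\varphi_{lr}$ are bounded. So for $\kappa\in L^2$ the domain of $\operatorname{Op}(\kappa)$ contains $\mathcal D$, and $\operatorname{Op}_n(\kappa)$ is its section in the sense of Section 2. The operators $G$ and $TG$ are the classical bounded operators of von Neumann that describe the graph of $T$.

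The following is our main theorem. Part 2, together with Lemma 2.4, contains the isomorphism $\mathcal G\cong L^2$ of [9].

**Theorem 4.2.**

1. *For $\kappa,\zeta\in L^0$, the operator $\operatorname{Op}(\kappa)$ is normal, with spectrum $\operatorname{ess\,ran}\kappa$ and norm $\|\kappa\|_\infty\le\infty$. The map $\operatorname{Op}$ is injective, sends each constant $c$ to $cI$, and satisfies*
$$\operatorname{Op}(\kappa)^*=\operatorname{Op}(\bar\kappa),\quad
\overline{\operatorname{Op}(\kappa)+\operatorname{Op}(\zeta)}=\operatorname{Op}(\kappa+\zeta),\quad
\overline{\operatorname{Op}(\kappa)\operatorname{Op}(\zeta)}=\operatorname{Op}(\kappa\zeta),$$
*where a bar over an operator denotes its closure.*

2. *For $\kappa\in L^2$, $\operatorname{Op}(\kappa)$ is a GLT operator with symbol $\kappa$. On $\mathcal D$, every GLT operator is uniquely of the form $\operatorname{Op}(\kappa)+Z$ with $\kappa\in L^2$ and $Q(Z)=0$.*

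3. *For every complex $\kappa\in L^1$,*
$$\{\operatorname{Op}_n(\kappa)\}\sim_{GLT}\kappa,\qquad\{\operatorname{Op}_n(\kappa)\}\sim_\lambda\kappa.$$
*For each $n$, these matrices share at least $n-5n^{3/4}$ orthonormal eigenvectors independent of $\kappa$. If $\kappa\in L^p$ with $1\le p\le\infty$, then $n^{-1/p}\|\operatorname{Op}_n(\kappa)\|_{S_p}\to\|\kappa\|_p$.*

4. *For every $\kappa\in L^0$,*
$$\{\operatorname{Op}(\kappa)_{[n]}\}\sim_{GLT}\kappa,\qquad\{\operatorname{Op}(\kappa)_{[n]}\}\sim_\lambda\kappa.$$

*Proof.* (1) These are standard properties of multiplication operators. The functions supported in some set $\{|\kappa|+|\zeta|\le t\}$ form a common core. Since $\Omega_1=\Omega$, the essential range is the same on $\widetilde\Omega$ as on $\Omega$, and $\operatorname{Op}$ is injective.

(2) First let $\xi=e^{2\pi\mathrm ijx}e^{\mathrm ik\theta}$. On the cell $C_{l,g,b,s}$,
$$\big|\xi-e^{2\pi\mathrm ijl}e^{\mathrm ik\theta_{g,s}}\big|\le2\pi\big(|j||J_l|+|k|2^{-g}\big).$$
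If $r\ge1$ has parameters $(g,b,\epsilon,t)$ with $0\le t+k<2^g$, then (3.1) gives
$$\|(\operatorname{Op}(\xi)-T_{jk})e_{lr}\|
=\|\xi\varphi_{lr}-e^{2\pi\mathrm ijl}\varphi_{l,r+k}\|
\le2\pi\big(|j||J_l|+|k|2^{-g}\big).\tag{4.1}$$
For each $l$, the number of other indices $r<N$ is at most
$$1+|k|\sum_{g\le\gamma}3\cdot2^g\le1+6|k|\sqrt N.$$
The mean square over $B_n$ of the right side of (4.1) tends to zero, by Lemma 3.1 and because $g\to\infty$ with $r$. Thus $Q(\operatorname{Op}(\xi)-T_\xi)=0$. By linearity, this holds for every trigonometric polynomial $\xi$.

For $f\in L^2$, Lemma 3.2 gives
$$\frac1n\sum_{e\in B_n}\|\operatorname{Op}(f)e\|^2=\int|f|^2K_n\to\|f\|_2^2.$$
Consequently $Q(\operatorname{Op}(\kappa)-T_\xi)\le\|\kappa-\xi\|_2$. Letting $\xi\to\kappa$ in $L^2$ proves the first assertion. The decomposition and its uniqueness follow from Lemma 2.4.

(3) Let $1\le p<\infty$ and $\kappa\in L^p$. The singular value decomposition supplies orthonormal bases $(f_i)$ and $(f_i')$ of $WP_n\mathcal H^2$ with $\sigma_i=\int_{\widetilde\Omega}\kappa f_i\overline{f_i'}$. Since $\int_{\widetilde\Omega}|f_if_i'|\le1$, Hölder's inequality gives
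$$\sigma_i^p\le\int_{\widetilde\Omega}|\kappa|^p|f_if_i'|.$$
By Cauchy–Schwarz, $\sum_i|f_if_i'|\le\sum_{e\in B_n}|We|^2$ pointwise on $\widetilde\Omega$. Hence
$$\frac1n\|\operatorname{Op}_n(\kappa)\|_{S_p}^p\le\int|\kappa|^pK_n\to\|\kappa\|_p^p.\tag{4.2}$$

Approximate $\kappa\in L^1$ in the $L^1$ norm by functions $\kappa_i\in L^2$. Part 2 and Lemma 2.4 give $\{\operatorname{Op}_n(\kappa_i)\}\sim_{GLT}\kappa_i$. Apply (4.2) and (2.1), with $p=1$, to $\kappa-\kappa_i$. Then (G4) gives $\{\operatorname{Op}_n(\kappa)\}\sim_{GLT}\kappa$. The norm limits follow from (2.2), (4.2) and the bound $\|\operatorname{Op}_n(\kappa)\|\le\|\kappa\|_\infty$.

It remains to find the eigenvalues. For $C\in\mathcal C_n$, let $u_C\in\mathbb C^n$ be the coordinate vector of $W^*(|C|^{-1/2}\mathbf 1_C)$, padded with zeros. These vectors are orthonormal. Call a cell $C\subset\Omega_l$ of $\mathcal C_n$ *good* if it lies outside $S_{l,\gamma,b_n}$.

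Every $f\in WP_n\mathcal H^2$ is constant on a good cell $C$. Hence $\int_C\kappa\bar f=\langle\kappa\rangle_C\int_C\bar f$, which means that
$$\operatorname{Op}_n(\kappa)u_C=\langle\kappa\rangle_C\,u_C.\tag{4.3}$$
There are $m(N'-2^\gamma)$ good cells, and
$$n-m(N'-2^\gamma)\le m+4m\sqrt N\le5n^{3/4}.$$
So the list of eigenvalues and the list $(\langle\kappa\rangle_C)_{C\in\mathcal C_n}$ agree apart from $o(n)$ entries. Lemma 3.3(2) gives the eigenvalue distribution.

(4) With $\omega$ as in (3.4),
$$\operatorname{Op}(\kappa)_{[n]}=\operatorname{Op}_n(\kappa\omega)\operatorname{Op}_n(\omega)^\dagger.$$
This has GLT symbol $\kappa$, by part 3 and (G3). The matrix $\operatorname{Op}_n(\omega)$ is Hermitian and $\langle\omega\rangle_C>0$. So (4.3) shows that, for each good cell, $u_C$ is an eigenvector of the product with eigenvalue $[\kappa]_C$. Apply Lemma 3.3(2) again. ∎

**Remark 4.3.** The eigenvalue statement depends on the choice of representative. The operators $T_{01}$ and $\operatorname{Op}(e^{\mathrm i\theta})$ define the same element of $\mathcal G$. The sections of the first are nilpotent. The second is unitary, and the eigenvalues of its sections become uniformly distributed on the unit circle.

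### 4.2. Bounded operators

Even a bounded GLT operator need not have a GLT adjoint. Let $Ve_{lr}=e_{l,r^2}$. Then $Q(V^*)=0$, so $V^*$ is a GLT operator. But $\operatorname{rank}V_n=o(n)$ and $Q(V)=1$, so Lemma 2.4 shows that $V$ is not.

We therefore consider the largest self-adjoint set of bounded GLT operators, together with its zero distributed part:
$$\mathfrak B=\{T\in B(\mathcal H^2):T\text{ and }T^*\text{ are GLT operators}\},$$
$$\mathfrak Z=\{Z\in B(\mathcal H^2):Q(Z)=Q(Z^*)=0\}.$$

**Theorem 4.4.** *The set $\mathfrak B$ is a unital $C^*$-algebra. It contains $T_{af}$ for all Riemann integrable $a$ and bounded $f$. The set $\mathfrak Z$ is a closed two-sided ideal of $\mathfrak B$ containing the compact operators, and as vector spaces*
$$\mathfrak B=\operatorname{Op}(L^\infty)\oplus\mathfrak Z.$$
*The symbol induces an isometric $*$-isomorphism $\mathfrak B/\mathfrak Z\cong L^\infty$, and $\operatorname{Op}$ is a $*$-homomorphic right inverse of the symbol map.*

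*Proof.* Let $T\in\mathfrak B$ have symbol $\kappa$. By (2.2), $\|\kappa\|_\infty\le\|T\|$. Since $(T^*)_n=(T_n)^*$, the symbol of $T^*$ is $\bar\kappa$. Theorem 4.2 now gives $T-\operatorname{Op}(\kappa)\in\mathfrak Z$, and the direct sum decomposition follows. Both $\mathfrak B$ and $\mathfrak Z$ are norm closed by (2.3).

The operators $(I-P_n)T_\xi P_n$ are uniformly bounded and have rank $O(m)$. Approximating $T$ by $T_\xi$ in the seminorm (2.3), we get
$$\|(I-P_n)TP_n\|_{S_2}=o(\sqrt n).$$
For $Z\in\mathfrak Z$, we have $Q(TZ)\le\|T\|Q(Z)=0$ and
$$\|ZTP_n\|_{S_2}\le\|ZP_n\|_{S_2}\|T\|+\|Z\|\,\|(I-P_n)TP_n\|_{S_2}=o(\sqrt n).$$
The same estimates apply to the adjoints, so $TZ,ZT\in\mathfrak Z$.

As $\operatorname{Op}$ is multiplicative on $L^\infty$, the set $\mathfrak B$ is an algebra and the symbol is multiplicative. The quotient norm of $T$ is at least $\|\kappa\|_\infty$, and the representative $\operatorname{Op}(\kappa)$ attains this value.

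Finite rank operators lie in $\mathfrak Z$, and hence so do compact ones. Finally, $\|T_{af}e_{lr}\|\le|a(l)|\,\|f\|_2$, so Riemann sums give $Q(T_{af})\le\|a\|_2\|f\|_2$. The map $(a,f)\mapsto T_{af}$ is bilinear. Approximating $a$ and $f$ in $L^2$ by trigonometric polynomials therefore shows that $T_{af}$ is a GLT operator. The same holds for $T_{af}^*=T_{\bar a\bar f}$. ∎

### 4.3. Measurable symbols with ordinary sections

We next realize all measurable symbols on the common domain $\mathcal D$, without graph sections.

**Definition 4.5.** Let $\mathfrak F$ consist of the operators on $\mathcal D$ whose matrices have finitely many nonzero entries in each row and column, and which satisfy
$$\operatorname{rank}(TP_n-P_nT)=o(n).$$
The involution is conjugate transposition. For $T\in\mathfrak F$, put $q_0(T)=\rho(\{T_n\})$. Following [8], for $0<p\le\infty$ put
$$q_p(T)=\inf\Big\{\limsup_n n^{-1/p}\|T_n-R_n\|_{S_p}:\ \operatorname{rank}R_n=o(n)\Big\}.$$
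Note that $E\subset\mathfrak F$. Let $\mathfrak A$ be the $q_0$-closure of $E$ in $\mathfrak F$, and let
$$\mathfrak A_p=\{T\in\mathfrak A:q_p(T)<\infty\},\qquad\mathfrak N=\{T\in\mathfrak A:q_0(T)=0\}.$$

**Theorem 4.6.**

1. *An operator $T\in\mathfrak F$ belongs to $\mathfrak A$ if and only if $\{T_n\}$ is a GLT sequence. The set $\mathfrak A$ is a $*$-algebra, and the symbol is a $*$-homomorphism onto $L^0$ with kernel $\mathfrak N$.*
2. *Every $\kappa\in L^0$ is the symbol of an operator $\Lambda(\kappa)\in\mathfrak A$ which is a direct sum of finite circulant matrices and satisfies $\{\Lambda(\kappa)_n\}\sim_\lambda\kappa$.*
3. *If $T\in\mathfrak A$ has symbol $\kappa$, then $q_p(T)=\|\kappa\|_p$. Hence*
$$\mathfrak A_p/\mathfrak N\cong L^p\quad\text{isometrically, for every }0\le p\le\infty.$$
4. *Every GLT operator in the sense of Definition 2.3 differs from an element of $\mathfrak A_2$ by a zero distributed operator.*

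*Proof.* The identity $[ST,P_n]=S[T,P_n]+[S,P_n]T$ shows that $\mathfrak F$ is an algebra, and it is clearly self-adjoint. Also
$$P_nSTP_n-P_nSP_nTP_n=P_nS(I-P_n)[T,P_n].$$
Therefore
$$\operatorname{rank}\big((ST)_n-S_nT_n\big)=o(n)\qquad(S,T\in\mathfrak F).\tag{4.4}$$

If $q_0(T-T_{\xi_i})\to0$, then $(\xi_i)$ is Cauchy in measure by (G5), and $\{T_n\}$ is a GLT sequence by (G4). Conversely, suppose that $\{T_n\}\sim_{GLT}\kappa$. Then $q_0(T-T_\xi)=\|\kappa-\xi\|_0$, and trigonometric polynomials are dense in $L^0$. Together with (4.4) and Theorem 2.2, this proves part 1 except for surjectivity, which follows from part 2.

The vectors $W^*h$, where $h$ runs over the Haar functions, form an algebraic basis of $\mathcal D$. By (3.1), an operator diagonal in this basis is a direct sum of circulant matrices, one for each block. The projection $P_n$ cuts at most one block for each $l\in\mathbb I_m$, and that block has size $2^\gamma$. So the commutator with $P_n$ has rank at most $m2^\gamma=o(n)$, and the operator belongs to $\mathfrak F$.

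For $f\in L^2$ and $\kappa\in L^0$, define two such operators by
$$\Delta(f)W^*h=\langle f\rangle_{C_h}W^*h,\qquad\Lambda(\kappa)W^*h=[\kappa]_{C_h}W^*h.$$
In the definition of $Q$, discard the $o(n)$ vectors with $N'\le r<N$. On the span of the remaining vectors, compute the Hilbert–Schmidt norm in the Haar basis. Lemma 3.3(1) gives
$$Q\big(\operatorname{Op}(f)-\Delta(f)\big)^2\le\limsup_n\frac1n\sum_{C\in\mathcal C_n'}\big\langle|f-\langle f\rangle_C|^2\big\rangle_C=0.\tag{4.5}$$
Thus $\Delta(f)$ is a GLT operator with symbol $f$, and it belongs to $\mathfrak A$.

We have $\Lambda(\kappa)\Delta(\omega)=\Delta(\kappa\omega)$, so (4.4) gives $\{\Lambda(\kappa)_n\Delta(\omega)_n\}\sim_{GLT}\kappa\omega$. The operator $\Delta(\omega)$ is positive definite on $\mathcal D$. Hence $\Delta(\omega)_n\Delta(\omega)_n^\dagger=I_{mN}\oplus O$, and
$$\Lambda(\kappa)_n=\big(\Lambda(\kappa)_n\Delta(\omega)_n\big)\Delta(\omega)_n^\dagger.$$
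By (G3), this sequence has symbol $\kappa$. Its eigenvalues include the $n-o(n)$ numbers $[\kappa]_C$, $C\in\mathcal C_n'$. Lemma 3.3(2) completes the proof of part 2.

For part 3, the case $p=0$ is (G5). Let $p>0$. Every sequence $\{T_n-R_n\}$ in the definition of $q_p$ has symbol $\kappa$, so (2.2) gives $q_p(T)\ge\|\kappa\|_p$.

For the reverse inequality, assume that $\|\kappa\|_p<\infty$. Let $R_n^{(t)}$ be the part of the singular value decomposition of $T_n$ with singular values greater than $t$. From $\{T_n\}\sim_\sigma\kappa$ we get
$$\limsup_n\tfrac1n\operatorname{rank}R_n^{(t)}\le|\{|\kappa|\ge t\}|,$$
and, for finite $p$,
$$\limsup_n\tfrac1n\|T_n-R_n^{(t)}\|_{S_p}^p\le\|\kappa\|_p^p.$$
Choosing $t=t_n\to\infty$ sufficiently slowly gives $q_p(T)\le\|\kappa\|_p$. For $p=\infty$, use $\|T_n-R_n^{(t)}\|\le t$ and let $t_n$ decrease sufficiently slowly to $\|\kappa\|_\infty$.

Part 4 follows from Theorem 4.2(2), (4.5) and part 3. ∎

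In particular, every GLT sequence is, up to a zero distributed sequence, the sequence of sections of a single operator in $\mathfrak A$.

### 4.4. Sharpness

The map $\operatorname{Op}$ is an exact homomorphism, but it needs graph sections beyond $L^1$. The map $\Lambda$ uses ordinary sections, but it is a homomorphism only modulo $\mathfrak N$. We show that such a compromise is unavoidable.

Call a linear space $X$ with $L^\infty\subset X\subset L^0$ *rearrangement invariant* if
$$f\in X,\quad|\{|h|>t\}|\le|\{|f|>t\}|\ \text{ for all }t\ge0\quad\Longrightarrow\quad h\in X.$$
Every $L^p$, $0\le p\le\infty$, is an example. We need two classical facts about the dual of $L^\infty$.

- **Grothendieck [7].** Every weak$^*$ convergent sequence in $(L^\infty)^*$ converges weakly.
- **Yosida–Hewitt [14].** The space $(L^\infty)^*$ is the direct sum of $L^1$ and the norm closed subspace of singular functionals. Both components of a positive functional are positive.

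**Theorem 4.7.** *Let $X$ be rearrangement invariant.*

1. *Positive linear maps $\Phi_n:X\to\mathbb C^{n\times n}$ with $\{\Phi_n(\kappa)\}\sim_{GLT}\kappa$ for all $\kappa\in X$ exist if and only if $X\subset L^1$.*
2. *Suppose that $X$ is an algebra. A $*$-representation $\Phi$ of $X$ on a common invariant domain in $\mathcal H^2$ containing $\mathcal D$, with $\{\Phi(\kappa)_n\}\sim_{GLT}\kappa$ for all $\kappa\in X$, exists if and only if $X\subset\bigcap_{p<\infty}L^p$.*
3. *No unital positive linear map $\Phi:L^\infty\to B(\mathcal H^2)$ with $\{\Phi(\kappa)_n\}\sim_{GLT}\kappa$ for all $\kappa\in L^\infty$ satisfies $\Phi(e^{2\pi\mathrm ix})=T_{10}$.*

*Proof.* (1) If $X\subset L^1$, take $\Phi_n=\operatorname{Op}_n$. Conversely, given the maps $\Phi_n$, define positive functionals on $X$ by
$$\psi_n(f)=\frac2n\operatorname{tr}\big(H_n\Phi_n(f)H_n\big),\qquad H_n=(I+\Phi_n(1))^{-1/2}.$$
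If $0\le f\le1$, the matrices $H_n\Phi_n(f)H_n$ lie between $0$ and $I$ and have GLT symbol $f/2$. By (G1), $\psi_n(f)\to\int f$. By linearity, this holds for all $f\in L^\infty$.

Grothendieck's theorem shows that the restrictions of the $\psi_n$ to $L^\infty$ converge weakly to the integral. The singular functionals form a weakly closed subspace which does not contain the integral. So some $\psi_n$ is not singular. For this $n$ there is a nonzero $w\in L^1$, $w\ge0$, such that
$$\psi_n(f)\ge\int fw\qquad(0\le f\in L^\infty).\tag{4.6}$$
Choose $\delta>0$ so that $A=\{w\ge\delta\}$ has positive measure.

Suppose that $f\in X\setminus L^1$. For large $t$, the nonintegrable function $|f|\mathbf 1_{\{|f|>t\}}$ vanishes outside a set of measure at most $|A|$. Since the measure is nonatomic, this function has an equimeasurable copy $h\ge0$ supported in $A$, and $h\in X$. But then
$$\psi_n(h)\ge\psi_n(\min(h,s))\ge\delta\int\min(h,s)\to\infty\qquad(s\to\infty),$$
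which is impossible.

(2) Suppose that $\Phi$ exists, and let $0\le f\in X$. Then $\sqrt f\in X$, because $\sqrt f\le1+f$. So $\langle\Phi(f)u,u\rangle=\|\Phi(\sqrt f)u\|^2\ge0$ for $u\in\mathcal D$, and part 1 gives $X\subset L^1$. As $X$ contains all powers of its elements, it lies in every $L^p$ with $p<\infty$.

Conversely, restrict $\operatorname{Op}$ to $\bigcap_{\kappa\in X}\operatorname{dom}\operatorname{Op}(\kappa)$. This domain is invariant because $X$ is an algebra. It contains $\mathcal D$ because $X\subset L^2$.

(3) Suppose that such a map exists. Apply the argument of part 1 to $\Phi_n(f)=\Phi(f)_n$. Now
$$\psi_n(f)=\frac1n\sum_{e\in B_n}\langle\Phi(f)e,e\rangle.$$
Fix $n$ for which (4.6) holds, and put
$$f_l=|e^{2\pi\mathrm ix}-e^{2\pi\mathrm il}|^2=2-2\operatorname{Re}\big(e^{-2\pi\mathrm il}e^{2\pi\mathrm ix}\big).$$
Since $T_{10}e_{lr}=e^{2\pi\mathrm il}e_{lr}$, we have $\langle\Phi(f_l)e_{lr},e_{lr}\rangle=0$. By positivity, $\psi_n(f)=0$ for $f=\min_{l\in\mathbb I_m}f_l$. This contradicts (4.6), because $f>0$ a.e. ∎

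Part 3 explains why Section 3 replaces the points $l$ by intervals $J_l$. No unital positive lift of $L^\infty$ can keep the point evaluations $a(l)$ used in the operators $T_{af}$.

## 5. Application

The procedures of [5] and [9, Section 5] compute a symbol through its Fourier coefficients, and so require integrability assumptions. Theorem 4.2 leads to a formula that needs none. Like the circulant reconstruction in [12], it uses Rayleigh quotients in a fixed orthonormal system.

Let $u_C$, $C\in\mathcal C_n$, be the vectors from the proof of Theorem 4.2. For a matrix $M$ of order $n$, define a step function on $\Omega$ by
$$\mathcal S_n(M)=\frac1n\sum_{C\in\mathcal C_n}\langle Mu_C,u_C\rangle\frac{\mathbf 1_C}{|C|}.$$

**Corollary 5.1.** *Let $\{A_n\}\sim_{GLT}\kappa$ with $\kappa\in L^0$, and put $G_n=(I+A_n^*A_n)^{-1}$. Then*
$$\frac{\mathcal S_n(A_nG_n)}{\mathcal S_n(G_n)}\to\kappa\quad\text{in measure on }\Omega.$$

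*Proof.* The denominator is positive, because $G_n$ is positive definite and the cells with $l=1$ cover $\Omega$.

Suppose that $\{M_n\}\sim_{GLT}f$ and $\|M_n\|\le1$. Then $\{M_n-\operatorname{Op}_n(f)\}$ is uniformly bounded and zero distributed, so its trace norm is $o(n)$. For every $C\in\mathcal C_n$ we have $\langle\operatorname{Op}_n(f)u_C,u_C\rangle=\langle f\rangle_C$. Hence (3.3) and Lemma 3.3(1) give
$$\|\mathcal S_n(M_n)-fK_n'\|_1\le\frac1n\|M_n-\operatorname{Op}_n(f)\|_{S_1}+\frac1n\sum_{C\in\mathcal C_n}\big\langle|f-\langle f\rangle_C|\big\rangle_C\to0.$$

By (G3), the contractions $A_nG_n$ and $G_n$ have symbols $\kappa\omega$ and $\omega$. Thus
$$\mathcal S_n(A_nG_n)=\kappa\omega K_n'+\eta_n,\qquad\mathcal S_n(G_n)=\omega K_n'+\eta_n',$$
where $\eta_n,\eta_n'\to0$ in $L^1$. The quotient differs from $\kappa$ by
$$\frac{\eta_n-\kappa\eta_n'}{\omega K_n'+\eta_n'}.$$
This tends to zero in measure, since $\omega>0$ a.e. and $K_n'\ge1/5$ for large $n$. ∎

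## 6. Conclusions

The Hilbert space and projections of [9] support a symbol calculus that is closed under products and adjoints. The isomorphism with $L^2$ lifts to an exact $*$-homomorphism into normal operators. It also extends, through the algebra $\mathfrak A$, to every $L^p$ with $0\le p\le\infty$. Theorem 4.7 determines, for rearrangement invariant symbol spaces, how far positivity and exact multiplicativity are compatible with ordinary sections.

We have treated scalar one-level symbols only, and we have not estimated the rate of convergence in Corollary 5.1. Block and multilevel symbols, and rates under smoothness assumptions, are natural next questions.
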